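# Lossless Federated Fine-Tuning with Compressed Clients: The Critical Rank Is the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that holds a low-rank copy of a foundation model computes gradients of the wrong network, and existing guarantees for such clients stop at an error floor. We show that for analytic networks compression can be lossless in expectation, and we find the rank at which this becomes free. The client receives a complex random sketch of each weight matrix and imposes a linear constraint given by its own activations. The resulting error is invariant under multiplication by a phase, so it cancels in every holomorphic function applied downstream.

For a matrix with singular values $\lambda_j$, followed by a computation that is holomorphic within relative radius $a$, we determine the optimal variance overhead over all rank-$r$ schemes. The answer holds for every spectrum, up to one unit of rank and a factor $O(\sqrt r)$. The overhead is exponentially close to one above

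$$r^*=\sum_j\frac{\lambda_j^2}{\lambda_j^2+a^2}$$

and exponentially large below it. The same threshold governs adaptive protocols that may be biased. For deep networks, including transformers with analytic activations, we obtain exactly unbiased full-model gradients. Above an explicit spectral threshold, training converges at the uncompressed rate with no floor. Exactness is impossible in real arithmetic, and at any rank below the context length.

## I. Introduction

Federated learning [1] lets a server adapt a foundation model to data that it cannot collect. The owners of such data often cannot hold the model. Zhu et al. [2] address this with FedSLM, in which clients run low-rank factorizations of the weights and the server transfers what they learn to the full model. The aim is a server that gains the clients' knowledge and none of their compression artifacts.

The guarantees in [2] do not reach this aim. The errors in the fused weights and predictions are bounded by the truncation residual (Theorem 3 and Lemma 1 there). The final refinement scales the artifact and the useful signal by the same factor (Proposition 3 there).

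Other approaches stop short in different ways. Analyses of sub-model training end in a neighborhood of a stationary point [3]–[5]. Unbiased random compression gives $\mathbb E\widehat W=W$, but unbiasedness is lost at the first nonlinearity. Existing exact identities for networks require either that the perturbation stay in one linear region [6] or that the full network sometimes be run [7].

This leaves two questions. Is there a data-independent low-rank compression whose artifacts average to zero through an entire network? How small can its rank be?

We answer both. If an error $\xi$ has the same law as $e^{\mathrm i\theta}\xi$ for every $\theta$, then $\mathbb EF(y+\xi)=F(y)$ for holomorphic $F$. Adding such noise to a matrix does not lower its rank. Our construction gives the compression error itself this symmetry, for every input, although the server never sees the input.

Our contributions are as follows.

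- We introduce *circular sketches*, low-rank layers whose error is phase invariant, and bound the size of that error sharply (Proposition 1).
- We determine the price of lossless compression for every weight matrix. It has a phase transition at the ridge effective dimension $r^*$ (Theorem 1), which persists for adaptive and biased protocols (Theorem 2).
- We obtain exactly unbiased gradients of deep analytic networks from clients of different ranks, and hence convergence without a compression floor (Theorem 3 and Corollary 1). A variant with exponentially small bias covers the usual scaling, in which activation norms grow with width.

## II. Background and Related Work

We group earlier work by what a compressed model preserves in expectation.

### A. Sub-Models with an Error Floor

HeteroFL [8], FjORD [9] and FedRolex [10] give clients slices of the server model, and FedSLM [2] gives them SVD factors. Zhou et al. [3] prove convergence for general masks, up to a term proportional to the model-reduction error. Khaled and Richtárik [4] obtain a neighborhood of the optimum for unbiased compression of the iterates. Shulgin and Richtárik [5] exhibit an irreducible bias of independent subnetwork training on quadratics.

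### B. Unbiased Linear Maps

ATOMO [11] samples singular components. Benzing et al. [12] and Barnes et al. [13] find the unbiased rank-$r$ approximation of least Frobenius variance. Bakong et al. [14] use unbiased sketches in backpropagation, which is linear in the backward signal. Our backward pass follows these works. The new difficulty is the nonlinear forward pass.

### C. Unbiased Nonlinear Outputs

Beuzeville et al. [6] show that a ReLU network under stochastic rounding is exact in expectation when no pre-activation changes sign. Manita et al. [7] undo dropout with a signed sum over all subsets of edges. Stefanski [15] estimates entire functions of a Gaussian mean without bias, in effect by adding imaginary noise. This is the closest precedent for our cancellation. Laborieux and Zenke [16] use Cauchy's formula to obtain exact gradients in equilibrium propagation. None of these results imposes a rank constraint.

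### D. Sketching and Effective Dimension

Our optimal rule uses the factors of a randomized SVD [17]. For one token, its constraint is the normalization that makes the DRIVE quantizer unbiased [18]. The effective dimension is known to govern the expected residual of a random projection [19]. The distributional identity in Lemma 3 is due to Gao, Smith and Clark [20], in work on antenna arrays.

## III. Proposed Method

We write $^*$ for the conjugate transpose and $^\top$ for the plain transpose. Vector norms are Euclidean. For a matrix with one column per token, $\|X\|_\infty$ is the largest column norm and $\|X\|_1$ is the sum of the column norms. For a tuple of matrices, the maximum or sum also runs over the tuple. A standard complex Gaussian has density $\pi^{-1}e^{-|\zeta|^2}$.

| Symbol | Description |
|---|---|
| $\lambda_1\ge\lambda_2\ge\cdots$ | Singular values of $W\in\mathbb R^{m\times n}$ |
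| $[W]_k$ | Rank-$k$ truncated SVD |
| $p_j=\lambda_j^2/(\lambda_j^2+a^2)$ | Ridge weights at radius $a>0$ |
| $r^*=r^*(W,a)=\sum_jp_j$ | Effective dimension |
| $N=N(W,a)$ | Sum of independent Bernoulli$(p_j)$ variables |
| $T$ | Number of tokens in a sample |

### A. Problem Formulation

On a sample $z$, the network computes

$$H_l=\Phi_l(Y_1,\dots,Y_{l-1}),\qquad Y_l=W_lH_l\quad(1\le l\le L),\qquad \ell=\Phi_{L+1}(Y_1,\dots,Y_L).\tag{1}$$

Here $W_l\in\mathbb R^{m_l\times n_l}$, and $H_l$ has $T$ columns. The maps $\Phi_l$ depend on $z$ and contain the activations, attention, normalization and residual connections. We assume that they are holomorphic on open complex sets and real at real arguments.

The server minimizes the uncompressed objective

$$f(W)=\sum_c\omega_c\,\mathbb E_{z\sim\mathcal D_c}\ell(W;z)$$

over a closed convex set $\mathcal W$, where the client weights $\omega_c$ sum to one. In a *session*, a client receives one compressed model, replies once, and keeps nothing. In particular, the full model cannot be streamed through the client.

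***Threat Model.*** All parties follow the protocol. The compressed model is independent of the client's sample. The reply is a gradient and needs the usual privacy protection, which we do not analyze.

### B. Circular Sketches

Fix a layer with input $H\in\mathbb C^{n\times T}$ and a sketch size $r\ge T$. The server draws a standard complex Gaussian matrix $G\in\mathbb C^{n\times r}$ from a shared seed. The client chooses $C\in\mathbb C^{r\times T}$ subject to

$$H^*GC=H^*H.\tag{2}$$

This system is almost surely solvable. It says that $GC-H$ is orthogonal to all of the client's activations.

For a truncation rank $k\ge0$, put $R=W-[W]_k$ and $\bar\lambda=\lambda_{k+1}$. We use three rules, with ties broken by least Frobenius norm.

| Rule | $C$ minimizes, subject to (2) | Output $\widehat Y$ | Rank |
|---|---|---|---|
| Optimal | $\Vert W(GC-H)\Vert_F$ | $(WG)C$ | $r$ |
| Certified | $\Vert GC-H\Vert_F$ | $[W]_kH+(RG)C$ | $k+r$ |
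| Gaussian | $\Vert C\Vert_F$ | $[W]_kH+(RG)C$ | $k+r$ |

The optimal rule needs only the factors $U=WG$ and $V=U^*W$. Indeed, its squared objective equals $\|UC\|_F^2-2\operatorname{Re}\operatorname{tr}(C^*VH)$ plus a constant. The other rules need a truncated SVD and the sketch $RG$ of its tail.

A certified client can bound its own error. It tests whether $\bar\lambda\|GC-H\|_\infty\le a\beta$, with $a$ and $\beta$ from Assumption 1 below. If the test fails, it sets $w=0$. Otherwise it simulates independent copies of $G$ until the test passes again, and lets $w$ be the number of copies drawn. This needs no further information about $W$.

### C. Backward Pass

Let $b=1/(4\Lambda)$, with $\Lambda$ from Assumption 1, and let $q_j=\lambda_j^2/(\lambda_j^2+b^2)$. Lay intervals of lengths $q_j$ end to end. Let $\chi_j$ indicate that the $j$th interval meets a uniformly shifted copy of $\mathbb Z$. With $\mathbf u_j,\mathbf v_j$ the singular vectors of $W$, the real matrix

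$$B=\sum_{j:\lambda_j>0}\frac{\chi_j}{q_j}\lambda_j\mathbf u_j\mathbf v_j^\top$$

has mean $W$ and rank at most $\lceil r^*(W,b)\rceil$. The client backpropagates through these matrices:

$$\widehat D_l=\partial_l\Phi_{L+1}+\sum_{l<l'\le L}(\partial_l\Phi_{l'})^\top\big[B_{l'}^\top\widehat D_{l'}\big],\qquad \widetilde g=\big(\operatorname{Re}(\widehat D_lH_l^\top)\big)_{l\le L}.\tag{3}$$

Here $\partial_l$ is the derivative in $Y_l$. All quantities are evaluated on the client's own forward pass. Each block of $\widetilde g$ has rank at most $2T$.

**Algorithm 1.** The constants $M$, $\delta$ and $L_f$ are specified in Section IV-C. Repeat the following for $K$ rounds.

1. The server samples $Q$ clients independently with probabilities $\omega_c$. It sends each one factors built from fresh independent $G_l$ and $B_l$, at that client's ranks.
2. Each client draws a sample, runs (1) with $\widehat Y_l$ in place of $W_lH_l$, and computes (3).
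3. A certified client replies $g=w_1\cdots w_L\,\widetilde g$, stopping with $g=0$ at the first failed test. Any other client replies $g=\widetilde g$ if this is defined and $\|\widetilde g\|_F\le M/\sqrt\delta$, and $g=0$ otherwise.
4. The server averages the replies to $\bar g$ and sets $W\leftarrow\operatorname{Proj}_{\mathcal W}(W-\bar g/L_f)$.

## IV. Theoretical Analysis

We study the artifact of one layer, then the smallest rank at which it can be cancelled, and finally deep networks. All proofs are in the Appendix.

### A. The Compression Artifact

**Proposition 1 (Phase invariance and size).** *Fix $H$ and $r\ge T$, and let $\Xi=\widehat Y-WH$.*

*(a) Under each rule, $\Xi$ has the same law as $e^{\mathrm i\theta}\Xi$ for every $\theta$. Under the certified rule this holds jointly with $w$.*

*(b) Under the optimal rule, each column $h$ of $H$ and the corresponding column $\xi$ of $\Xi$ satisfy*

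$$\Pr(\|\xi\|>a\|h\|)\le\Pr(N>r-T).$$

The right side falls quickly beyond $r^*+T$, because

$$\Pr(N\ge s)\le e^{-(s-r^*)^2/(2s)}\qquad(s>r^*).\tag{4}$$

### B. The Critical Rank

Fix $W$, $a$ and an integer $r\ge1$, and consider one token. For an input $h$, let

$$\mathcal B_h=\{u\in\mathbb C^m:\|u-Wh\|\le a\|h\|\}.$$

A function $F$, which stands for the rest of the network, is *admissible at $h$* if its restriction to $\mathcal B_h$ is continuous and is holomorphic in the interior.

**Definition 1 (Price of lossless compression).** A *lossless rank-$r$ scheme* draws a subspace $\mathcal U\subseteq\mathbb C^m$ of dimension at most $r$, with a law that does not depend on the input. For each $h\in\mathbb C^n$ it then draws a point $u\in\mathcal U$ and a weight $w\in\mathbb C$, with $u\in\mathcal B_h$ whenever $w\ne0$, such that

$$\mathbb E[wF(u)]=F(Wh)\quad\text{for every $F$ admissible at $h$.}$$

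The *price* $\kappa_r(W,a)$ is the infimum of $\sup_h\mathbb E|w|^2$ over all such schemes.

This covers every layer $U\Sigma V$ with a server-chosen left factor, however the client sets $\Sigma$ and $V$. It also covers layers that keep only $r$ output neurons. Signed combinations of several evaluations are included by choosing one term at random. The price is the worst-case second moment of the estimate when $|F|\le1$. An uncompressed client has price one.

**Theorem 1 (Critical rank).** *For every $W$, $a$ and $r$,*

$$\frac{1}{\sqrt{1+12r}\;\Pr(N\le r)}\;\le\;\kappa_r(W,a)\;\le\;\frac1{\Pr(N\le r-1)}.\tag{5}$$

*Moreover,*

$$\kappa_r\le\big(1-e^{-(r-r^*)^2/(2r)}\big)^{-1}\quad\text{if }r>r^*,\qquad \kappa_r\ge e^{(r^*-r)^2/(2r^*)}\quad\text{if }r<r^*.$$

*If a scheme must serve only real inputs, the square roots of both lower bounds still hold.*

The transition therefore occurs in a window of width $O(\sqrt{r^*}+1)$ around $r^*$, for each individual matrix.

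Definition 1 lets the weight depend on $W$, which strengthens the lower bound. The upper bound uses this freedom only to reject outputs of the optimal rule that leave $\mathcal B_h$. A compressed client cannot run that test. It can omit the test at an exponentially small bias, or use the certified rule, which is exact. The next theorem shows that allowing bias, adaptivity and nonlinear estimators does not move the threshold.

**Definition 2 (Session complexity).** A sample is a pair $(x,F)$, where $x\in\mathbb R^n$ and $F:\mathbb C^m\to\mathbb C$ is admissible at $x$ with $|F|\le1$. A session has three steps.

1. The server chooses a subspace $\mathcal U$ of dimension at most $r$, using all earlier replies.
2. A fresh sample is drawn, and the client chooses $u\in\mathcal U$ using $W$, $x$ and the past.
3. The server observes $F(u)$ plus independent standard complex Gaussian noise.

Let $Q_r(\varepsilon)$ be the least number of sessions that estimates $\mathbb EF(Wx)$ to within $\varepsilon$, with probability at least $3/4$, for every sample distribution.

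The target can be read as the full-model loss or as one coordinate of its gradient.

**Theorem 2 (General protocols).** *Let $0<\varepsilon<1/4$.*

*(a) If $\Pr(N\ge r)\le\varepsilon/4$, then $Q_r(\varepsilon)\le\lceil32/\varepsilon^2\rceil$. The optimal rule attains this using only its compressed factors.*

*(b) If $r<r^*$, then*

$$Q_r(\varepsilon)\ge\frac1{128\,\varepsilon^2}\min\Big\{(4\varepsilon)^{-(r^*-r)/(2m)},\ e^{(r^*-r)^2/(4r^*)}\Big\}.$$

Thus a rank deficit proportional to $m$ worsens the exponent of $\varepsilon$, until the overhead is exponential in $m$.

**Remark 1.** Part (b) remains true for functions that are instead holomorphic on the whole tube $\|\operatorname{Im}u\|<a\|x\|/\sqrt2$. Since $r^*(W,\sqrt2a)\ge r^*(W,a)/2$, enlarging the ball to a tube of the same radius lowers the threshold by a factor of at most two.

Two further features of the construction are necessary.

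**Proposition 2 (Obstructions).** *Let $r<\operatorname{rank}W$.*

*(a) No lossless rank-$r$ scheme uses only real points $u$, even if it must serve only real inputs.*

*(b) If $T>r$, there are a real $H$ with $T$ columns and a polynomial $F$ such that $F(WH)\ne0$, while $F$ vanishes on every matrix of rank at most $r$.*

### C. Deep Networks and Convergence

For a tuple $\Xi=(\Xi_1,\dots,\Xi_L)$, run (1) with $Y_l=W_lH_l+\Xi_l$. This defines holomorphic functions $H_l(\Xi)$ and $\ell(\Xi)$ on the open set $\mathcal O$ where the computation is defined.

**Assumption 1.** There is a compact set $\mathcal S\subset\mathcal O$, containing $0$, on which the activations and the differentials in $\Xi$ satisfy

$$\|H_l\|_\infty\le\beta,\qquad\|dH_l[X]\|_\infty\le\Lambda\|X\|_\infty,\qquad|d\ell[X]|\le\Gamma\|X\|_\infty.$$

In addition, one of the following holds.

**(a) Ball form.** $\mathcal S=\{\Xi:\|\Xi\|_\infty\le a\beta\}$.

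**(b) Gate form.** There are $\alpha>0$ and holomorphic functions $\psi_1,\dots,\psi_J$ on $\mathcal O$, with $\psi_j(0)=0$ and $|d\psi_j[X]|\le\Lambda\|X\|_\infty$ on $\mathcal S$. Every boundary point of $\mathcal S$ has $|\psi_j|\ge\alpha$ for some $j$.

In the gate form, $\psi_j$ is the displacement of one neuron's input, and $\alpha$ keeps that input away from singularities. We put $M=\beta\Gamma$. This is the bound that the assumption gives for the uncompressed gradient.

**Theorem 3 (Full-model gradients).** *Fix $W$ and $z$ satisfying Assumption 1. Let $s_l=r_l-T+1\ge1$ and $0<\delta\le1/10$.*

*(i) In the ball form, the certified rule satisfies*

$$\mathbb Eg=\nabla_W\ell(W;z)$$

*exactly. If $T\sum_l\Pr\big(N(\bar\lambda_lI_{n_l},a)\ge s_l\big)\le\delta$, then also $\mathbb E\|g\|_F^2\le5M^2$.*

*(ii) In the ball form, suppose that $T\sum_l\Pr\big(N(W_l,a)\ge s_l\big)\le\delta$. Then the optimal rule satisfies*

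$$\|\mathbb Eg-\nabla_W\ell(W;z)\|_F\le6M\sqrt\delta,\qquad\mathbb E\|g\|_F^2\le5M^2.\tag{6}$$

*(iii) In the gate form, the Gaussian rule satisfies (6) whenever*

$$4Je^{-\alpha^2/(4\sigma^2)}+T\sum_le^{-s_l/6}\le\delta,\qquad\text{where }\sigma^2=\Lambda^2\beta^2\sum_l\frac{\bar\lambda_l^2}{s_l}.$$

By (4), the condition in (ii) holds once

$$r_l\ge T+r_l^*+\sqrt{2r_l^*\ln(LT/\delta)}+2\ln(LT/\delta),\qquad r_l^*=r^*(W_l,a).$$

The condition in (i) is the same with $n_l\bar\lambda_l^2/(\bar\lambda_l^2+a^2)$ in place of $r_l^*$. The two coincide when $k_l=0$ and $W_l$ has $n_l$ equal singular values.

The backward copy has comparable rank. If $H_l$ is holomorphic and bounded by $\beta$ on the ball of radius $2a\beta$, Cauchy's estimate allows $\Lambda=1/a$. The rank of $B_l$ is then at most $\lceil16r_l^*\rceil$.

**Corollary 1 (No compression floor).** *Let $f$ be $L_f$-smooth on $\mathcal W$, and let $\Delta=f(W^0)-\inf_{\mathcal W}f$. Suppose that each client meets the conditions of one part of Theorem 3, for all samples and all $W\in\mathcal W$, with common $M$ and $\delta$. Define the gradient mapping*

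$$\mathcal G(W)=L_f\big(W-\operatorname{Proj}_{\mathcal W}(W-\nabla f(W)/L_f)\big).$$

*Then Algorithm 1 satisfies*

$$\frac1K\sum_{t<K}\mathbb E\|\mathcal G(W^t)\|_F^2\le\frac{8L_f\Delta}{K}+\frac{50M^2}{Q}+360M^2\delta.$$

*The last term is absent when all clients are certified.*

Up to absolute constants, the first two terms are the guarantee for projected SGD with uncompressed clients [21]. Clients may use different ranks and rules. Their subspaces need not be nested or aligned.

## V. Examples

### A. Flat Spectrum

Suppose that $W$ has $n$ singular values equal to $\lambda$, and put $\rho^*=\lambda^2/(\lambda^2+a^2)$. Then $N$ is binomial. Let $n\to\infty$ with $r/n\to\rho$. By (5), the price tends to one for $\rho>\rho^*$. For $0<\rho<\rho^*$,

$$\frac1n\ln\kappa_r\to\rho\ln\frac\rho{\rho^*}+(1-\rho)\ln\frac{1-\rho}{1-\rho^*}.$$

For $n=4096$ and $a=3\lambda$, rank $560$ has price below $1+10^{-8}$, and rank $280$ has price above $10^8$.

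### B. Wide Networks

Take $T=1$, width $n$, and $\|W_l\|_2\le\lambda$. Let $H_1=x$ with $\|x\|\le\sqrt n$, and let $H_{l+1}=\tanh Y_l$. Apply the logistic loss to $o=v^\top\tanh Y_L$, where $v$ is a real unit vector.

On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh|\le1$ and $|\tanh'|\le2$, and the derivative of the loss has modulus at most one. Take as gates the displacements of $o$ and of all entries of the $Y_l$. Let $\mathcal S$ be the set where all gates have modulus at most $\alpha=\pi/4$. It is compact, being a continuous image of a compact set of tuples $Y$. The chain rule gives the gate form with

$$J=nL+1,\qquad\beta=\sqrt n,\qquad\Lambda=\Gamma=2\sum_{j=0}^{L-1}(2\lambda)^j.$$

Suppose that the singular values of every layer satisfy $\lambda_j\le\lambda j^{-\gamma}$ with $\gamma>0$. For fixed $L$, $\lambda$ and $\gamma$, Theorem 3(iii) applies with

$$k_l=r_l=O\big((n\ln(n/\delta))^{1/(1+2\gamma)}+\ln(1/\delta)\big).$$

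The backward rank is at most $k_l+16\Lambda^2n\bar\lambda_l^2+1$, which has the same order.

For example, when $\lambda_j=j^{-1/2}$, rank $O(\sqrt{n\ln n})$ makes the bias smaller than any prescribed inverse power of $n$. Truncation at that rank discards asymptotically half of $\|W_l\|_F^2$.

### C. Transformers

SiLU, GELU, softmax, cross-entropy and RMS normalization with a positive stabilizer are real analytic. By compactness, a transformer built from them satisfies the ball form uniformly on every compact set of weights and inputs, for some positive constants. Theorem 3(i) then gives exactly unbiased gradients whenever $r_l\ge T$. For comparison, the experiments of [2] use at most $256$ tokens. We have not estimated the constants for trained models.

## VI. Conclusion and Future Work

For analytic networks, compression artifacts can be made to cancel exactly. The ridge effective dimension is the rank at which this cancellation passes from exponentially expensive to essentially free.

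The sharp lower bounds concern one layer and clients that access the rest of the network by evaluating it. Complex storage and the backward copy cost constant factors in memory, so actual savings depend on the spectra and analytic radii of trained models. Measuring these is the main practical question. ReLU networks and multiple local steps on one sketch also remain open.

## References

[1] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] S. Zhu et al., "Federated foundation models fine-tuning with heterogeneous compressed clients," arXiv:2607.29071, 2026.

[3] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," NeurIPS, 2023.

[4] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716, 2019.

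[5] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

[6] T. Beuzeville, J. Latz, and D. J. Higham, "Large scale, low precision neural networks can be exact in expectation," arXiv:2612.34793, 2026.

[7] O. A. Manita et al., "Universal approximation in dropout neural networks," JMLR, vol. 23, 2022.

[8] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," ICLR, 2021.

[9] S. Horváth et al., "FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout," NeurIPS, 2021.

[10] S. Alam et al., "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," NeurIPS, 2022.

[11] H. Wang et al., "ATOMO: Communication-efficient learning via atomic sparsification," NeurIPS, 2018.

[12] F. Benzing et al., "Optimal Kronecker-sum approximation of real time recurrent learning," ICML, 2019.

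[13] L. P. Barnes, S. Cameron, and B. Howard, "On unbiased low-rank approximation with minimum distortion," arXiv:2505.09647, 2025.

[14] K. Bakong, L. Massoulié, E. Oyallon, and K. Scaman, "Unbiased approximate vector-Jacobian products for efficient backpropagation," arXiv:2602.14701, 2026.

[15] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," Commun. Statist. Theory Methods, vol. 18, 1989.

[16] A. Laborieux and F. Zenke, "Holomorphic equilibrium propagation computes exact gradients through finite size oscillations," NeurIPS, 2022.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," SIAM Review, vol. 53, 2011.

[18] S. Vargaftik et al., "DRIVE: One-bit distributed mean estimation," NeurIPS, 2021.

[19] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," NeurIPS, 2020.

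[20] H. Gao, P. J. Smith, and M. V. Clark, "Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels," IEEE Trans. Commun., vol. 46, no. 5, 1998.

[21] S. Ghadimi, G. Lan, and H. Zhang, "Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization," Math. Program., vol. 155, 2016.

[22] J. N. Darroch, "On the distribution of the number of successes in independent trials," Ann. Math. Statist., vol. 35, 1964.

[23] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

## Appendix: Proofs and Supporting Lemmas

### A. Mathematical Preliminaries

**Lemma 1 (Mean value).** *Let $\mathcal B$ be a closed ball centered at $0$ in a finite-dimensional complex normed space. Let $F$ be continuous on $\mathcal B$ and holomorphic inside. Suppose that $\mathbb E|w|<\infty$, that $X\in\mathcal B$ whenever $w\ne0$, and that $(w,e^{\mathrm i\theta}X)$ has the same law for all $\theta$. Then $\mathbb E[wF(X)]=\mathbb E[w]F(0)$.*

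*Proof.* Average over $\theta$ and apply the mean value property to $\zeta\mapsto F(\zeta X)$ on the unit disc. ∎

**Lemma 2 (Bernoulli sums).** *Inequality (4) holds. For an integer $r\ge1$ and $0\le\mu<1$, put*

$$A(\mu)=\mathbb E(1-\mu)^{N-r}=(1-\mu)^{-r}\prod_j(1-\mu p_j).$$

*(a) If $r<r^*$ and $\mu\le1-r/r^*$, then $A(\mu)\le e^{-\mu(r^*-r)/2}$.*

*(b) If $r<r^*$, then $A(\mu)\le\sqrt{1+12r}\,\Pr(N=r)$ for some $\mu$.*

*(c) If $r\ge r^*$, then $\sqrt{1+12r}\,\Pr(N\le r)\ge1$.*

*Proof.* The Chernoff bound gives $\Pr(N\ge s)\le\exp(-\int_{r^*}^s\ln(t/r^*)\,dt)$. The integrand is at least $(t-r^*)/s$, which proves (4).

For (a), we have $-\ln A(\mu)\ge\varphi(\mu):=\mu r^*+r\ln(1-\mu)$. On the stated interval, $\varphi'$ is concave and nonnegative. Hence $\varphi(\mu)\ge\mu\varphi'(0)/2=\mu(r^*-r)/2$.

For (b) and (c), we use Darroch's theorem [22]: if a sum $N'$ of independent Bernoulli variables has integer mean $r$, then $r$ is a mode. Add an independent uniform variable on $[-\frac12,\frac12]$ to $N'$. The result has density at most $\Pr(N'=r)$ and variance at most $r+\frac1{12}$. A density bounded by $c$ has variance at least $1/(12c^2)$, so

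$$\Pr(N'=r)\ge(1+12r)^{-1/2}.$$

In (b), tilt the law of $N$ by $(1-\mu)^N$. The tilted law is again a Bernoulli sum, and by continuity some $\mu$ gives it mean $r$. Its mass at $r$ is $\Pr(N=r)/A(\mu)$.

In (c), add independent Bernoulli variables to $N$ until the mean is $r$. Then $\Pr(N\le r)\ge\Pr(N'=r)$. ∎

We include a proof of the following identity from [20].

**Lemma 3.** *Let $Z\in\mathbb C^{d\times s}$ and $g\in\mathbb C^s$ be independent standard complex Gaussians. Let $S=Z^*\operatorname{diag}(b_1,\dots,b_d)Z$ with all $b_j>0$. Then*

$$\Pr\Big(\min_{g^*c=1}c^*Sc>a^2\Big)=\Pr\Big(\sum_j\operatorname{Bernoulli}\Big(\frac{b_j}{b_j+a^2}\Big)\ge s\Big),$$

*where the Bernoulli variables are independent.*

*Proof.* If $d<s$, then $g$ is almost surely not orthogonal to $\ker S$, and both sides vanish. Otherwise the minimum is $1/X$, where $X=g^*S^{-1}g$.

Substitute $g=S^{1/2}v$, whose real Jacobian is $\det S$. By unitary invariance and polar coordinates, $X$ has density

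$$\frac{x^{s-1}}{(s-1)!}\,\mathbb E\big[\det S\;e^{-xS_{11}}\big].$$

By Cauchy–Binet, $\det S=\sum_{|I|=s}\big(\prod_{j\in I}b_j\big)|\det Z_I|^2$. Tilting by $e^{-xS_{11}}$ contributes the factor $\prod_j(1+xb_j)^{-1}$ and changes the variance of $Z_{j1}$ to $(1+xb_j)^{-1}$. The entries remain independent and centered. Expanding the determinant under the tilted law therefore gives

$$\mathbb E|\det Z_I|^2=(s-1)!\sum_{j\in I}(1+xb_j)^{-1}.$$

The density of $X$ is thus

$$\sum_{|I|=s}\sum_{j\in I}\frac{b_j}{(1+xb_j)^2}\prod_{j'\in I\setminus\{j\}}\frac{xb_{j'}}{1+xb_{j'}}\prod_{j'\notin I}\frac1{1+xb_{j'}}.$$

This is the density of the $s$th smallest of independent variables with distribution functions $xb_j/(1+xb_j)$. Evaluating $\Pr(X<a^{-2})$ proves the claim. ∎

### B. Proof of Proposition 1

Let $\Pi$ be the orthogonal projector onto the range of $H$, and let $\Pi^\perp=I-\Pi$. Constraint (2) reads $\Pi GC=H$. Under it, $GC-H=\Pi^\perp GC$.

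(a) Replace $G$ by $\Pi G+e^{\mathrm i\theta}\Pi^\perp G$, which has the same law. The feasible set is unchanged, and so is each of the three objectives on it. Hence $C$ is unchanged and $GC-H$ is multiplied by $e^{\mathrm i\theta}$. The artifact is $W(GC-H)$ or $R(GC-H)$, and the certified test depends only on column norms. This proves (a).

(b) The minimization separates over columns. A zero column has zero error, so let $h\ne0$. Choose an orthonormal basis $o_1=h/\|h\|,o_2,\dots,o_q$ of the range of $H$, where $q\le T$. The vectors $g_j=G^*o_j$ are independent standard complex Gaussians, and they are independent of $\Pi^\perp G$. The constraint on the column $c$ is

$$g_1^*c=\|h\|,\qquad g_j^*c=0\quad(2\le j\le q).$$

Condition on $g_2,\dots,g_q$ and use orthonormal coordinates on their orthogonal complement, which has dimension $s=r-q+1$. Then $\|\xi\|^2/\|h\|^2$ is the minimum in Lemma 3, with $b_j$ the squared nonzero singular values of $W\Pi^\perp$. Since $b_j\le\lambda_j^2$ and $s\ge r-T+1$, the claim follows. ∎

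The same reduction gives a bound for the Gaussian rule. There $C$ depends only on $H$ and $\Pi G$, and $\|c\|^2=\|h\|^2/\|g\|^2$ for a standard complex Gaussian $g\in\mathbb C^s$. With $s_0=r-T+1\le s$, Markov's inequality yields

$$\Pr\big(\|c\|^2>2\|h\|^2/s_0\big)\le e^{s_0/2}\,\mathbb Ee^{-\|g\|^2}\le(\sqrt e/2)^{s_0}\le e^{-s_0/6}.\tag{7}$$

### C. Proofs for the Critical Rank

The hard inputs are ridge regression solutions. Let $P=WW^\top(WW^\top+a^2I)^{-1}$, whose nonzero eigenvalues are the nonzero $p_j$. For $y\in\mathbb C^m$ and $0\le\mu<1$, define

$$h_y=W^\top(WW^\top+a^2I)^{-1}y,\qquad v_y=y-Wh_y,\qquad F_y(u)=\exp\big(\mu\,v_y^*(u-Wh_y)\big).$$

Then $F_y$ is entire and $F_y(Wh_y)=1$.

**Lemma 4 (Hard inputs).** *For $u\in\mathcal B_{h_y}$,*

$$|F_y(u)|^2\le\exp\big(\mu\,y^*(I-P)y-\mu\|u-y\|^2\big).\tag{8}$$

*Fix a subspace $\mathcal U$ of dimension at most $r$, and let $\Theta_{\mathcal U}(y)$ be the maximum of the right side over $u\in\mathcal U$. Let $y$ have density proportional to $e^{-y^*(I-\mu P)y}$. Then*

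$$\mathbb E\,\Theta_{\mathcal U}(y)\le A(\mu)\ \text{ for the law on }\mathbb C^m,\qquad\mathbb E\,\Theta_{\mathcal U}(y)\le A(\mu)^{1/2}\ \text{ for the law on }\mathbb R^m.$$

*Proof.* We have $v_y=(I-P)y$ and $a^2\|h_y\|^2=y^*P(I-P)y$. Therefore

$$\|v_y\|^2+a^2\|h_y\|^2=y^*(I-P)y.\tag{9}$$

With $\xi=u-Wh_y$, we have $2\operatorname{Re}v_y^*\xi=\|v_y\|^2+\|\xi\|^2-\|u-y\|^2$. Together with $\|\xi\|\le a\|h_y\|$ and (9), this gives (8).

Let $\Pi$ be the orthogonal projector onto $\mathcal U$. Then $\Theta_{\mathcal U}(y)=e^{\mu y^*(\Pi-P)y}$. The complex Gaussian integral equals

$$\frac{\det(I-\mu P)}{\det(I-\mu\Pi)}\le A(\mu).$$

The real integral equals $\big(\det(I-\mu P)/\det(I-\mu\operatorname{Re}\Pi)\big)^{1/2}$. The matrix $\operatorname{Re}\Pi$ has eigenvalues in $[0,1]$ and trace at most $r$. Since $1-\mu t\ge(1-\mu)^t$ for $t\in[0,1]$, the determinant in the denominator is at least $(1-\mu)^r$. ∎

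**Proof of Theorem 1.** For the upper bound, use the optimal rule with $T=1$ and $\mathcal U=\operatorname{range}(WG)$. Set

$$w=\frac{\mathbf 1\{\|\xi\|\le a\|h\|\}}{\Pr(\|\xi\|\le a\|h\|)}.$$

This scheme is lossless by Proposition 1(a) and Lemma 1. By Proposition 1(b), $\mathbb E|w|^2\le1/\Pr(N\le r-1)$. Inequality (4) gives the explicit bound for $r>r^*$.

For the lower bound, take a lossless scheme with $\sup_h\mathbb E|w|^2=\kappa$. For each $y$, run it on $h_y$. By Cauchy–Schwarz and (8),

$$1=|\mathbb E[wF_y(u)]|^2\le\kappa\,\mathbb E_{\mathcal U}\Theta_{\mathcal U}(y).$$

The law of $\mathcal U$ does not depend on $y$. Integrating over $y$ and using Lemma 4 gives $\kappa\ge1/A(\mu)$ for every $\mu$. With real $y$, the inputs $h_y$ are real and we get $\kappa\ge A(\mu)^{-1/2}$.

For $r<r^*$, apply Lemma 2(b), and Lemma 2(a) with $\mu=1-r/r^*$. For $r\ge r^*$, the left side of (5) is at most one by Lemma 2(c), while $\kappa\ge|\mathbb Ew|^2=1$. ∎

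**Proof of Theorem 2.** (a) Use the optimal rule and average the replies. Apply Lemma 1 with the weight $\mathbf 1\{\|\xi\|\le a\|x\|\}$. It shows that each reply has bias at most $2\Pr(N\ge r)\le\varepsilon/2$. Each reply has variance at most $2$. By Chebyshev's inequality, $Q$ sessions fail with probability at most $8/(Q\varepsilon^2)$.

(b) Set

$$\mu=\min\Big\{\frac2m\ln\frac1{4\varepsilon},\ 1-\frac r{r^*}\Big\},$$

and draw $y$ from the real law of Lemma 4. Its covariance is $\frac12(I-\mu P)^{-1}$, so $\mathbb E\,y^\top(I-P)y\le m/2$. The event $\mathcal T=\{y^\top(I-P)y\le m\}$ thus has probability at least $1/2$.

Define two sample distributions by $x=h_y$ and

$$F^\pm=\pm4\varepsilon\,\mathbf 1_{\mathcal T}\,F_y\quad\text{on }\mathcal B_x,\qquad F^\pm=0\quad\text{elsewhere}.$$

By (8), $|F^\pm|\le4\varepsilon e^{\mu m/2}\le1$. The two targets are $\pm4\varepsilon\Pr(\mathcal T)$, so a successful estimate identifies the sign. The two laws of the transcript therefore have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

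Reveal $y$ to all parties once $\mathcal U$ has been chosen. This can only increase the divergence. Given the past, $y$ and $u$, one reply contributes $4|F^+(u)|^2\le64\varepsilon^2\Theta_{\mathcal U}(y)$. The fresh $y$ is independent of $\mathcal U$. The chain rule, Lemma 4 and Lemma 2(a) now give

$$\tfrac12\le64\,\varepsilon^2Q\,e^{-\mu(r^*-r)/4}.$$

Substituting $\mu$ proves the claim. ∎

**Proof of Remark 1.** For real $y$, replace $F_y$ by $\exp(\mu v_y^\top\xi-\frac\mu2\xi^\top\xi)$, where $\xi=u-Wh_y$. Its squared modulus is

$$\exp\big(\mu(\|v_y\|^2-\|u-y\|^2+2\|\operatorname{Im}u\|^2)\big).$$

By (9), it satisfies (8) on the whole tube. The proof of Theorem 2(b) then applies with the tube in place of the ball. ∎

**Proof of Proposition 2.** (a) Fix a real $h$. The finite complex measure $\mathbb E[w\,\mathbf 1\{u\in\cdot\}]$ is supported on a compact subset of $\mathbb R^m$. It integrates every polynomial as the point mass at $Wh$ does. By the Weierstrass theorem the two measures agree, so $\Pr(Wh\in\mathcal U)>0$ for every real $h$.

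On the other hand, for each $\mathcal U$, the real $h$ with $Wh\in\mathcal U$ form a proper subspace. Fubini's theorem with a Gaussian $h$ gives a contradiction.

(b) Choose $H$ with $\operatorname{rank}(WH)\ge r+1$, and let $F$ be a minor of order $r+1$ that is nonzero at $WH$. ∎

### D. Proofs for Deep Networks

Let $D_l(\Xi)=\partial\ell/\partial\Xi_l$ and define

$$\Psi(\Xi)=\big(D_l(\Xi)H_l(\Xi)^\top\big)_{l\le L}.$$

The map $\Psi$ is holomorphic on $\mathcal O$, and $\Psi(0)=\nabla_W\ell(W;z)$ is real. The client's forward pass is the perturbed computation at $\Xi_l=\widehat Y_l-W_lH_l$. We write $\widetilde g(\Xi)$ for the result of (3) on the perturbed computation at $\Xi$.

**Lemma 5 (Backward pass).** *For fixed $\Xi\in\mathcal S$,*

$$\mathbb E\,\widetilde g(\Xi)=\operatorname{Re}\Psi(\Xi),\qquad\mathbb E\|\widetilde g(\Xi)\|_F^2\le4M^2.$$

*Proof.* For any fixed complex vector $d$, orthogonality of the singular vectors gives

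$$\mathbb E\|(B-W)^\top d\|^2=\sum_{j:\lambda_j>0}\lambda_j^2(q_j^{-1}-1)|\mathbf u_j^\top d|^2\le b^2\|d\|^2.$$

Put $X_l=(B_l-W_l)^\top\widehat D_l$ and $\mathcal F_l=\sigma(B_{l+1},\dots,B_L)$. The matrix $\widehat D_l$ is $\mathcal F_l$-measurable. Using Minkowski's inequality over the columns, we obtain

$$\mathbb E[X_l\mid\mathcal F_l]=0,\qquad\mathbb E[\|X_l\|_1^2\mid\mathcal F_l]\le b^2\|\widehat D_l\|_1^2.\tag{10}$$

With the $X_l$ held fixed, (3) is exact backpropagation for the function $\ell+\sum_l\operatorname{tr}(X_l^\top H_l)$. Hence

$$\widehat D=D+\sum_l(dH_l)^\top[X_l].$$

This proves the formula for the mean. Since $\|\cdot\|_1$ is dual to $\|\cdot\|_\infty$, it also gives $\|\widehat D\|_1\le\Gamma+\Lambda\sum_l\|X_l\|_1$.

Let $\nu=(\mathbb E\|\widehat D\|_1^2)^{1/2}$, which is finite because each $B_l$ takes finitely many values. Split each $\|X_l\|_1$ into its conditional mean and a martingale difference. By (10), the conditional means sum to at most $b\|\widehat D\|_1$. The differences are orthogonal, so their sum has second moment at most $b^2\sum_l\mathbb E\|\widehat D_l\|_1^2\le b^2\nu^2$.

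Thus $\nu\le\Gamma+2\Lambda b\nu=\Gamma+\nu/2$, and $\nu\le2\Gamma$. Finally, $\|\widetilde g\|_F\le\beta\|\widehat D\|_1$. ∎

**Proof of Theorem 3(i).** Write $\Xi^{(l)}=(\Xi_1,\dots,\Xi_l,0,\dots,0)$. Condition on the first $l-1$ layers, and suppose that their tests passed. Then $\Xi^{(l-1)}\in\mathcal S$, so $\|H_l\|_\infty\le\beta$.

Let $\pi_l$ be the conditional probability that test $l$ passes. It is positive, because $\Pi^\perp G$ is independent of $\Pi G$ and is arbitrarily small with positive probability. The number of simulated draws is geometric with parameter $\pi_l$. Conditionally, therefore,

$$\mathbb Ew_l=1,\qquad\mathbb Ew_l^2=\frac{2-\pi_l}{\pi_l}\le\pi_l^{-2}.$$

If $w_l\neq0$, then $\|\Xi_l\|_\infty\le a\beta$. Proposition 1(a) and Lemma 1 show that $w_l\Psi(\Xi^{(l)})$ has conditional mean $\Psi(\Xi^{(l-1)})$. By induction,

$$\mathbb E[w_1\cdots w_L\Psi(\Xi)]=\Psi(0).$$

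The $B_l$ are independent of the forward pass, so Lemma 5 gives $\mathbb Eg=\Psi(0)$.

If $\bar\lambda_l=0$, the test always passes. Otherwise the certified choice of $C$ is the optimal rule for the matrix $\bar\lambda_lI$. Proposition 1(b) and a union bound over columns give $\pi_l\ge1-\delta_l$, where $\delta_l=T\Pr(N(\bar\lambda_lI,a)\ge s_l)$. When $\sum_l\delta_l\le\delta$, we conclude that

$$\mathbb E\|g\|_F^2\le4M^2\prod_l(1-\delta_l)^{-2}\le\frac{4M^2}{(1-\delta)^2}\le5M^2.\qquad∎$$

**Proof of Theorem 3(ii) and (iii).** In each case we construct a random $\Xi^\circ\in\mathcal S$, independent of the $B_l$, such that

$$\mathbb E\Psi(\Xi^\circ)=\Psi(0),\qquad\Pr(\Xi\text{ is undefined or }\Xi\ne\Xi^\circ)\le\delta.\tag{11}$$

We first show that (11) suffices. By Lemma 5, $g^\circ=\widetilde g(\Xi^\circ)$ has mean $\Psi(0)$ and second moment at most $4M^2$. Let $c=M/\sqrt\delta$. The reply $g$ always has norm at most $c$. Outside an event of probability at most $\delta$, it equals $g^\circ\mathbf 1\{\|g^\circ\|_F\le c\}$. Hence

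$$\|\mathbb Eg-\Psi(0)\|_F\le2c\delta+\frac{4M^2}c=6M\sqrt\delta,\qquad\mathbb E\|g\|_F^2\le4M^2+c^2\delta=5M^2.$$

*Construction for (ii).* Let $\Xi_l^\circ=\Xi_l$ if $\|\Xi_{l'}\|_\infty\le a\beta$ for all $l'\le l$, and let $\Xi_l^\circ=0$ otherwise. Given the earlier layers, $\Xi_l^\circ$ is phase invariant and lies in the ball. Applying Lemma 1 layer by layer gives the identity in (11). Proposition 1(b) and a union bound over layers and columns give the probability bound.

*Construction for (iii).* We generate the errors in continuous time. Take independent standard complex Gaussian matrices $G_l'$. Take also independent matrices $Z_l(t)$, $0\le t\le1$, whose entries are independent complex Brownian motions with second moment $t$. Let $\Pi_l$ project onto the range of $H_l$, and set

$$G_l=\Pi_lG_l'+\Pi_l^\perp Z_l(1).$$

If $H_l$ is undefined, set $G_l=G_l'$. Given the earlier layers, $G_l$ is standard complex Gaussian, so the sketches have the correct joint law. The matrix $C_l$ depends only on $H_l$ and $G_l'$, and

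$$\Xi_l=R_l\Pi_l^\perp Z_l(1)C_l.$$

Reveal $G_l'$ at time $l-1$, and define a continuous path on $[0,L]$ by

$$\Xi(l-1+t)=\big(\Xi_1,\dots,\Xi_{l-1},\,R_l\Pi_l^\perp Z_l(t)C_l,\,0,\dots,0\big).$$

Stop the path when it first meets the boundary of $\mathcal S$. Stop it also at time $l-1$ if $\|C_l\|_\infty^2>2\beta^2/s_l$. Let $\Xi^\circ$ be its final value.

A holomorphic function of the stopped path is a local martingale, because the second-order terms in Itô's formula vanish. It is bounded because $\mathcal S$ is compact, so it is a martingale. Applying this to $\Psi$ gives the identity in (11).

It remains to bound the probability of stopping. By (7), the second stopping condition occurs with probability at most $T\sum_le^{-s_l/6}$.

The first requires $|\psi_j|$ to reach $\alpha$ for some $j$. For every matrix $Z$,

$$\|R_l\Pi_l^\perp ZC_l\|_\infty\le\bar\lambda_l\|Z\|_F\|C_l\|_\infty.$$

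During layer $l$, the gradient of $\psi_j$ with respect to $Z_l$ therefore has squared Frobenius norm at most $2\Lambda^2\bar\lambda_l^2\beta^2/s_l$. The real and imaginary parts of $\psi_j$ each accumulate quadratic variation at half that rate, for a total of at most $\sigma^2$.

A continuous real martingale that starts at zero and has quadratic variation at most $\sigma^2$ reaches modulus $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$ [23]. Take $x=\alpha/\sqrt2$ and sum over both parts of all $J$ gates. This gives $4Je^{-\alpha^2/(4\sigma^2)}$ and completes the proof of (11). ∎

**Proof of Corollary 1.** We follow the argument of [21]. Let $\eta_t=\bar g-\nabla f(W^t)$. Given $W^t$, the replies are independent and identically distributed. Theorem 3 gives

$$\mathbb E\|\eta_t\|_F^2\le\frac{5M^2}Q+36M^2\delta,$$

without the last term when all clients are certified.

Let $\widehat{\mathcal G}_t=L_f(W^t-W^{t+1})$. The projection inequality gives $\langle\bar g,\widehat{\mathcal G}_t\rangle\ge\|\widehat{\mathcal G}_t\|_F^2$. By smoothness,

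$$L_f\big(f(W^{t+1})-f(W^t)\big)\le-\tfrac12\|\widehat{\mathcal G}_t\|_F^2+\|\eta_t\|_F\|\widehat{\mathcal G}_t\|_F\le-\tfrac14\|\widehat{\mathcal G}_t\|_F^2+\|\eta_t\|_F^2.$$

Projection is nonexpansive, so $\|\mathcal G(W^t)\|_F^2\le2\|\widehat{\mathcal G}_t\|_F^2+2\|\eta_t\|_F^2$. Summing over $t$ yields

$$\sum_{t<K}\mathbb E\|\mathcal G(W^t)\|_F^2\le8L_f\Delta+10\sum_{t<K}\mathbb E\|\eta_t\|_F^2.$$

Dividing by $K$ proves the corollary. ∎
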